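# Quasisecants from subgradients at prescribed points

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quasisecant is a vector satisfying a mean value inequality along a segment. We ask when one can be found among subgradients evaluated at points of the segment that are fixed in advance. For a locally Lipschitz function on $\mathbb{R}^n$, the two endpoints always suffice if and only if the function is convex, concave or quadratic. This result is stable in every dimension: a continuous function satisfying the endpoint inequality with error $\varepsilon$ is within $3\varepsilon$ of a function of one of these types. We also obtain local necessary conditions for d.c. and piecewise smooth functions. For a piecewise affine function, the least local error attainable with $m$ prescribed points is $0$, $e^{-\Theta(m)}$ or $\Theta(1/m)$, and we determine which case occurs.

**Keywords:** nonsmooth optimization, quasisecant, subdifferential, d.c. function, Hyers–Ulam stability.

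**Mathematics Subject Classification:** 49J52, 26B25, 39B82, 65K05.

## 1 Introduction

In this paper we study the basic step of descent methods for minimizing a locally Lipschitz function $f:\mathbb{R}^n\to\mathbb{R}$. Following Bagirov and Nazari Ganjehlou [2], a vector $v$ is a *quasisecant* at $x$, for a unit direction $g$ and a length $h>0$, if

$$f(x+hg)-f(x)\le h\langle v,g\rangle. \tag{1}$$

Their method needs, for each trial direction, a quasisecant close to the subdifferential. By Lebourg's theorem [4], some subgradient on the segment satisfies (1), but its position is unknown. For a convex function the far end works. For a d.c. function, a difference of two convex functions, the construction in [2, Section 2.4] uses both ends but requires the two components separately. This suggests a question. *For which functions do the subgradients of $f$ itself, at the two ends or at finitely many other prescribed points of the segment, contain a quasisecant?*

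The known answers concern one point. The far end characterizes convex functions and, in the limit of short segments, lower-$C^1$ functions [5, 15]. The midpoint characterizes quadratics [1], and the corresponding equation is stable [9]. Dao, Gwinner, Noll and Ovcharova [6] use the better of two endpoint planes in a bundle method. They prove convergence when $f$ or $-f$ is lower-$C^1$ at each point, which is a sufficient condition for the endpoints to work locally.

Lower bounds are known for classes of functions. Kong and Lewis [10] show that the worst-case cost of a deterministic line search on d.c. functions is inversely proportional to the accuracy. Kornowski [11] shows that, for general Lipschitz functions, deterministically finding a direction of sufficient descent can take exponentially many evaluations in the dimension. In these results the hard function is chosen after the method.

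Here the function is fixed, and we prove the following.

- The endpoints suffice only for convex, concave and quadratic functions. This remains true with an additive error, at the loss of a factor 3 (Theorem 1). By contrast, the best constant in the Hyers–Ulam theorem on almost convex functions grows like $\log n$ [7, 8].
- For a d.c. or piecewise smooth function, no finite set of points suffices locally unless the directional derivative is convex or concave (Theorem 2).
- For a piecewise smooth function, the endpoints suffice locally only if one of them alone does (Theorem 3). This is a converse to the estimate used in [6].
- For a piecewise affine function, the local error with $m$ points has one of exactly three orders (Theorem 4).

The quadratic alternative comes from a doubly ruled graph. This idea is classical. Marchaud [12] and Buekenhout [3] use it for sets that contain every line they meet in more than two points. Their theorems have no error term and exclude graphs containing a segment but not its whole line.

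Section 2 defines the error of a set of points. Section 3 treats the endpoints, and Section 4 gives the local results. Piecewise affine functions are classified in Section 5, and Section 6 contains conclusions.

We write $\partial f$ for the Clarke subdifferential, $f'(x;\cdot)$ for the directional derivative, and co for the convex hull. A *quadratic* is a polynomial of degree at most two. For $\eta\ge0$, a function is *$\eta$-convex* if

$$f(\lambda x+(1-\lambda)y)\le\lambda f(x)+(1-\lambda)f(y)+\eta$$

for all $x,y$ and $\lambda\in[0,1]$. It is *$\eta$-concave* if $-f$ is $\eta$-convex.

## 2 Sampled quasisecants

A *node set* is a nonempty finite set $T\subset[0,1]$. For each $t\in T$ we receive an arbitrary subgradient $\xi_t\in\partial f(x+thg)$. As in [2, Section 2.1], we allow a correction along $g$.

**Definition 1** *The defect of $T$ on a segment and its local defect at $\bar x$ are*

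$$\alpha_T(x,g,h)=\max\Big\{0,\ \frac{f(x+hg)-f(x)}{h}-\max_{t\in T}\ \min_{\xi\in\partial f(x+thg)}\langle\xi,g\rangle\Big\},$$

$$\kappa_T(\bar x)=\limsup_{x\to\bar x,\ h\downarrow0}\ \sup_{\|g\|=1}\alpha_T(x,g,h).$$

Thus $\alpha_T$ is the least $\alpha\ge0$ for which one of the vectors $\xi_t+\alpha g$ is certain to be a quasisecant. If $\kappa_T(\bar x)=0$, these quasisecants satisfy at $\bar x$ the uniformity condition (4) of [2], on which the convergence theorem there rests.

### 2.1 Convex, concave and quadratic functions

We have $\alpha_{\{1\}}\equiv0$ for convex functions and $\alpha_{\{0\}}\equiv0$ for concave ones. For a quadratic, the mean of the two endpoint gradients gives equality in (1), so $\alpha_{\{0,1\}}\equiv0$.

The condition $\kappa_{\{1\}}(\bar x)=0$ is equivalent to *approximate convexity* of $f$ at $\bar x$, the pointwise form of the lower-$C^1$ property [5]. Likewise, $\kappa_{\{0\}}(\bar x)=0$ means that $-f$ is approximately convex at $\bar x$.

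### 2.2 D.c. functions

Let $f=f_1-f_2$, with $f_1,f_2$ convex and $f_2$ Lipschitz with constant $K_2$ near the segment. Take $T=\{1/m,2/m,\dots,1\}$. Write $\xi_{j/m}=v_j^1-v_j^2$ with $v_j^i\in\partial f_i(x+jhg/m)$, and take any $v_0^2\in\partial f_2(x)$.

By [2, Section 2.4], $v_j^1-v_{j-1}^2$ is a quasisecant on the $j$-th subsegment. Summation gives

$$\frac{f(x+hg)-f(x)}h\le\frac1m\sum_{j=1}^m\langle\xi_{j/m},g\rangle+\frac1m\langle v_m^2-v_0^2,g\rangle .$$

Hence

$$\alpha_T(x,g,h)\le 2K_2/m. \tag{2}$$

This is the order obtained by bisection in [10].

### 2.3 Descent directions

Algorithm 1 of [2] starts from any direction and builds a finite set $V$ of quasisecants. It computes the point $\bar v$ of least norm in $\operatorname{co}V$ and stops if $\|\bar v\|\le\delta$. Otherwise it tests $g=-\bar v/\|\bar v\|$ and stops if $f(x+hg)-f(x)\le-c_1h\|\bar v\|$, where $c_1\in(0,1)$. If both tests fail, it adds a quasisecant for $g$ to $V$ and repeats.

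Consider the version that adds the subgradients $\xi_t$, $t\in T$, in place of a quasisecant.

**Proposition 1** *This version terminates on every function $f-\langle w,\cdot\rangle$, for all $x$, $h>0$, $\delta>0$, initial directions and choices of subgradients, if and only if $\alpha_T\equiv0$.*

**Proof:** A linear term does not change $\alpha_T$. If $\alpha_T\equiv0$, every step adds a quasisecant, and the proof of [2, Proposition 2] applies.

Suppose that $\alpha=\alpha_T(x,g,h)>0$. Choose each $\xi_t$ to minimize $\langle\xi,g\rangle$, and let $\xi^*$ be the one with the largest such value. Put $w=\xi^*+\alpha g/2$. Then $\langle\xi_t-w,g\rangle\le-\alpha/2$ for all $t$, and $\xi^*-w=-\alpha g/2$.

Starting from $g$, the algorithm therefore obtains $\bar v=-\alpha g/2$ and tests $g$ again. Along this segment $f-\langle w,\cdot\rangle$ increases by $h\alpha/2$. For $\delta<\alpha/2$ the same step repeats forever. △

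## 3 Quasisecants from the endpoints

In this section $f:\mathbb{R}^n\to\mathbb{R}$ is only assumed continuous, and $s:\mathbb{R}^n\to\mathbb{R}^n$ is an arbitrary mapping. For $\varepsilon\ge0$ we study the inequality

$$f(y)-f(x)\le\max\{\langle s(x),y-x\rangle,\langle s(y),y-x\rangle\}+\varepsilon\qquad\text{for all }x,y. \tag{3}$$

Interchanging $x$ and $y$ gives

$$f(y)-f(x)\ge\min\{\langle s(x),y-x\rangle,\langle s(y),y-x\rangle\}-\varepsilon. \tag{4}$$

So $(-f,-s)$ also satisfies (3). We begin with one variable.

**Proposition 2** *A continuous function $\varphi:\mathbb{R}\to\mathbb{R}$ satisfying (3) is $3\varepsilon$-convex or $3\varepsilon$-concave.*

**Proof:** Put $\eta=3\varepsilon$. For $c\in\mathbb{R}$, the function $\psi(t)=\varphi(t)-ct$ satisfies (3) with $\sigma=s-c$ in place of $s$.

Call a pair $t<u$ a *rise* if $\psi(u)-\psi(t)>\eta$, and a *fall* if $\psi(t)-\psi(u)>\eta$. A triple $t_1<t_2<t_3$ is a *valley* if its consecutive pairs are a fall and a rise, in that order. It is a *hill* if they are a rise and a fall.

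Let $V$ and $H$ be the sets of $c$ for which $\psi$ has a valley or a hill, respectively. Both are open. If $\varphi$ is not $\eta$-concave, the slope of a violating chord belongs to $V$. Similarly, $H\ne\emptyset$ if $\varphi$ is not $\eta$-convex. It suffices to show that $V\cup H$ is an interval and $V\cap H=\emptyset$.

Suppose that $\psi$ has a rise and a fall. On a compact interval containing both, let $u$ minimize and $v$ maximize $\psi$. Reflecting the variable if necessary, assume $u<v$, and let $(a,b)$ be a fall in this interval. If $a<u$, then $(a,u,v)$ is a valley. Otherwise $(u,a,b)$ is a hill.

Thus $V\cup H$ is the set of $c$ for which both a rise and a fall exist. Rises persist as $c$ decreases and falls persist as $c$ increases, so this set is an interval.

Now suppose that $\psi$ has a valley $(t_1,t_2,t_3)$ and a hill $(u_1,u_2,u_3)$. We find points $r_1<r_2<r_3<r_4$ along which rises and falls alternate.

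- If $\psi(u_2)>\psi(t_2)+\eta$, take $(t_1,t_2,u_2,u_3)$ or $(u_1,u_2,t_2,t_3)$, according to the order of $t_2$ and $u_2$.
- Otherwise $\psi(t_3)>\psi(u_3)+\eta$. Take $(t_1,t_2,t_3,u_3)$ or $(u_1,u_2,u_3,t_3)$, according to the order of $t_3$ and $u_3$.

Changing signs if necessary, assume that the pattern is fall, rise, fall. Choose $\gamma>\varepsilon$ so that both falls exceed $\gamma$ and the rise exceeds $2\gamma+\varepsilon$.

There is $r\in(r_1,r_2)$ with $\psi(r)=\psi(r_2)+\gamma$. By (4), $\sigma$ is negative at $r$ or at $r_2$. Hence some $x\le r_2$ has $\sigma(x)<0$ and $\psi(x)\le\psi(r_2)+\gamma$. In the same way, some $y\ge r_3$ has $\sigma(y)<0$ and $\psi(y)\ge\psi(r_3)-\gamma$. Then $\psi(y)-\psi(x)>\varepsilon$, contradicting (3). △

The passage from lines to $\mathbb{R}^n$ loses nothing in the error.

**Proposition 3** *Assume that a continuous function $f:\mathbb{R}^n\to\mathbb{R}$ is, on each line, $\eta$-convex or $\eta$-concave. Then $f$ is $\eta$-convex, or $\eta$-concave, or $|f-P|\le\eta$ for some quadratic $P$.*

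**Proof:** Call a line *positive* if $f$ is not $\eta$-concave on it, *negative* if $f$ is not $\eta$-convex on it, and *flat* otherwise. The positive and negative lines form disjoint open sets. We may assume that both sets are nonempty.

We use two facts about functions on $\mathbb{R}$.

(a) *A bounded $\eta$-convex or $\eta$-concave function $\psi$ has oscillation at most $\eta$.* In the convex case, apply the definition to a point $t$ between $u$ and $R$, and let $|R|\to\infty$. This gives $\psi(t)\le\psi(u)+\eta$.

(b) *A function that is both $\eta'$-convex and $\eta'$-concave, for some $\eta'$, is affine plus bounded.* Indeed, it is within $\eta'$ of its chord on $[-R,R]$, and these chords have a convergent subsequence as $R\to\infty$.

Thus a line is flat exactly when $f$ is affine plus bounded on it. The bounded part then has oscillation at most $\eta$.

*Step 1. On a plane containing a positive and a negative line, $f$ is within $2\eta$ of a quadratic whose quadratic part is indefinite.*

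By openness we may assume that the two lines intersect. The lines of the plane through their common point form a circle, which stays connected after removal of one point. Hence at least two of them are flat. Take these as coordinate axes, and subtract an affine function so that $|f|\le\eta$ on both.

Suppose that $f(x_1,x_2)>2\eta$, and put

$$\varphi_\mu(t)=f\big((1-t)x_1,(1-\mu t)x_2\big).$$

For $\mu\neq 0$ we have $\varphi_\mu(0)>2\eta$, $|\varphi_\mu(1)|\le\eta$ and $|\varphi_\mu(1/\mu)|\le\eta$. For $\mu<0$, the triple $1/\mu<0<1$ shows that the line is negative. For small $\mu>0$, the triple $0<1<1/\mu$ shows that it is positive. The horizontal line through $(x_1,x_2)$, which corresponds to $\mu=0$, is therefore flat. The same holds if $f(x_1,x_2)<-2\eta$.

So each horizontal line is flat or has $|f|\le2\eta$ on it. In both cases there is a number $a(x_2)$ such that

$$|f(x_1,x_2)-a(x_2)x_1|\le2\eta\qquad\text{for all }x_1 .$$

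Similarly, $|f(x_1,x_2)-b(x_1)x_2|\le2\eta$ for some function $b$. Hence $|a(x_2)x_1-b(x_1)x_2|\le4\eta$. Divide by $x_1$ and let $x_1\to\infty$, first with $x_2=1$ and then with general $x_2$. This gives $a(x_2)=cx_2$, where $c=a(1)$. Thus $|f-cx_1x_2|\le2\eta$. Here $c\ne0$, since otherwise every line of the plane would be flat.

*Step 2. Such a plane exists.*

Suppose not. Take a positive line $\ell$, and put the origin on a negative line. Then $0\notin\ell$. Let $\Pi$ be the plane through $0$ and $\ell$.

Every line of $\Pi$ through $0$ is coplanar with a positive line and with a negative line, so it is flat. Hence $|f(x)+f(-x)-2f(0)|\le2\eta$ on $\Pi$. The line $-\ell\subset\Pi$ is not negative, so $f$ is $\eta$-convex on it. Consequently $f$ is $5\eta$-concave on $\ell$. By (b), $\ell$ is flat, a contradiction.

*Step 3. On $\mathbb{R}^n$, the function $f$ is a quadratic with indefinite quadratic part plus a bounded function.*

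Let $A$ be an affine subspace of largest dimension on which this holds. It exists by Steps 1 and 2. Suppose $A\ne\mathbb{R}^n$. Put the origin in $A$, and take a subspace $A'\supset A$ of one more dimension.

A positive and a negative line pass through each point of $A$. Every line meeting $A$ is therefore flat or coplanar with a line of opposite type. By Step 1, $f$ is within $2\eta$ of a quadratic on every such line.

It follows that the third difference $\Delta_d^3f(x)$ has absolute value at most $16\eta$ whenever $x+\mathbb{R}d$ meets $A$. By continuity, this bound holds for all $x,d\in A'$.

Considering lines through $0$, we obtain unique numbers $L(d)$ and $Q(d)$ with

$$|f(td)-f(0)-tL(d)-t^2Q(d)|\le4\eta\qquad(t\in\mathbb{R},\ d\in A').$$

The functions $L$ and $Q$ are homogeneous of degrees one and two. They are continuous, being the uniform limits, as $t\to\infty$, of

$$\frac{f(td)-f(-td)}{2t}\quad\text{and}\quad\frac{f(td)+f(-td)-2f(0)}{2t^2}.$$

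Put $P=f(0)+L+Q$. Since $|f-P|\le4\eta$, the third differences of $P$ are bounded. But $\Delta^3_{td}P(tx)=t\Delta_d^3L(x)+t^2\Delta_d^3Q(x)$, so they vanish. A continuous function with vanishing third differences is a quadratic. The quadratic part of $P$ is indefinite already on $A$, which contradicts the choice of $A$.

*Step 4. The bounded part is small.*

Write $f=P+b$ with $b$ bounded, and let $Q$ be the quadratic part of $P$. By (a), $b$ has oscillation at most $\eta$ on every line whose direction $d$ satisfies $Q(d)=0$.

A vector $d$ with $Q(d)\neq0$ lies in a two-dimensional subspace on which $Q$ is indefinite. It is therefore a sum of two vectors on which $Q$ vanishes. Hence $b$ has oscillation at most $2\eta$ on $\mathbb{R}^n$, and adding a constant to $P$ gives $|b|\le\eta$. △

**Theorem 1** *Assume that a continuous function $f:\mathbb{R}^n\to\mathbb{R}$ satisfies (3) for some mapping $s$. Then there is a convex, concave or quadratic function $F$ such that*

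$$\sup_{x\in\mathbb{R}^n}|f(x)-F(x)|\le3\varepsilon .$$

*Conversely, if $|f-F|\le\varepsilon/2$ for such a function $F$, then (3) holds for any selection $s$ of $\partial F$.*

**Proof:** The converse follows from Section 2.1. For the direct statement, Propositions 2 and 3 and a change of sign reduce us to the case in which $f$ is $3\varepsilon$-convex.

By the Hyers–Ulam theorem [8], an $\eta$-convex function on $\mathbb{R}^n$ is at bounded distance from a convex function. We use only this qualitative fact. Together with [13, Theorem 8.5], it shows that

$$r(d)=\lim_{t\to+\infty}f(w+td)/t\in(-\infty,+\infty]$$

exists, is independent of $w$, and is convex and positively homogeneous in $d$. Apply $3\varepsilon$-convexity to $w$, $w+d$, $w+td$ and let $t\to\infty$. We get

$$f(w+d)\le f(w)+r(d)+3\varepsilon. \tag{5}$$

Fix $z$. We claim that for every $d$,

$$f(z+d)\ge f(z)+\min\{\langle s(z),d\rangle,r(d)\}-2\varepsilon. \tag{6}$$

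Take any $c$ below this minimum, and put

$$\psi(t)=f(z+td)-f(z)-ct,\qquad\sigma(t)=\langle s(z+td),d\rangle-c.$$

Then $\sigma(0)>0$ and $\psi(t)\to+\infty$ as $t\to+\infty$. Given $\gamma>\varepsilon$, choose $t>1$ with $\psi(t)=\psi(1)+\gamma$. By (3), $\sigma(y)>0$ for some $y\in\{1,t\}$. By (4) on $[0,y]$, we have $\psi(y)\ge-\varepsilon$. Hence $\psi(1)\ge-\varepsilon-\gamma$. Letting $\gamma$ decrease to $\varepsilon$ and $c$ increase to the minimum proves (6).

Next we find a vector $\xi$ such that

$$f(z+d)\ge f(z)+\langle\xi,d\rangle-5\varepsilon\qquad\text{for all }d. \tag{7}$$

If $r\ge\langle s(z),\cdot\rangle$, take $\xi=s(z)$. Otherwise choose $u$ with $r(u)<\langle s(z),u\rangle$. For $t>0$, inequalities (5) and (6) give

$$\begin{aligned}f(z+d)&\ge f(z+d+tu)-tr(u)-3\varepsilon\\&\ge f(z)+\min\{\langle s(z),d+tu\rangle-tr(u),\ r(d+tu)-tr(u)\}-5\varepsilon .\end{aligned}$$

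The first entry of the minimum tends to $+\infty$ with $t$. So for each $d$, the second entry is finite and attains the minimum when $t$ is large. Thus $u$ is an interior point of the domain of $r$, and there exists $\xi\in\partial r(u)$. The second entry equals $t(r(u+d/t)-r(u))\ge\langle\xi,d\rangle$, which proves (7).

Let $F_0$ be the supremum of all affine minorants of $f$. Since $z$ was arbitrary, (7) gives $f-5\varepsilon\le F_0\le f$. Take $F=F_0+5\varepsilon/2$. △

Taking $\varepsilon=0$ and using Proposition 1, we obtain the following.

**Corollary 1** *For a locally Lipschitz function $f:\mathbb{R}^n\to\mathbb{R}$, the following are equivalent:*

1. *$\alpha_{\{0,1\}}\equiv0$.*
2. *For some mapping $s$, one of $s(x)$ and $s(x+hg)$ is always a quasisecant.*
3. *The algorithm of Section 2.3 with $T=\{0,1\}$ always terminates, in the sense of Proposition 1.*
4. *$f$ is convex, concave or quadratic.*

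## 4 D.c. and piecewise smooth functions

A function is *piecewise smooth* if it is continuous and agrees at each point with one of finitely many $C^1$ functions $w_i$. The maximum, sum-of-minima and max-min functions of [2] are of this type.

We use the following facts from [14, Chapter 4]. Such a function is locally Lipschitz and directionally differentiable. Its directional derivative is a continuous selection of the derivatives of the active pieces. The set $\partial f(x)$ is the convex hull of those $\nabla w_i(x)$ for which $x$ lies in the closure of the interior of $\{f=w_i\}$.

**Proposition 4** *Let $p$ be Lipschitz, positively homogeneous, and neither convex nor concave. Assume that it is differentiable at each point of a dense set $G$. Then there are $a,b\in G$ such that*

$$\beta_1=p(b)-\langle\nabla p(a),b\rangle>0,\qquad\beta_2=\langle\nabla p(b),a\rangle-p(a)>0. \tag{8}$$

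**Proof:** By Euler's identity, (8) says that $p(b)-p(a)$ exceeds both $\langle\nabla p(a),b-a\rangle$ and $\langle\nabla p(b),b-a\rangle$. Suppose that this never happens on $G$. For each $x$, let $s(x)$ be a limit of gradients at points of $G$ tending to $x$. Then (3) holds with $\varepsilon=0$. A positively homogeneous quadratic is linear, so Theorem 1 gives a contradiction. △

**Theorem 2** *Assume that $f$ is d.c. or piecewise smooth near $\bar x$. If $\kappa_T(\bar x)=0$ for some node set $T$, then $p=f'(\bar x;\cdot)$ is convex or concave.*

**Proof:** If $f=f_1-f_2$ is d.c., put $p_i=f_i'(\bar x;\cdot)$ and $\Gamma(z)=\partial p_1(z)-\partial p_2(z)$. If $f$ is piecewise smooth, put

$$\Gamma(z)=\operatorname{co}\{\nabla w_i(\bar x):\ w_i(\bar x)=f(\bar x),\ \langle\nabla w_i(\bar x),z\rangle=p(z)\}.$$

In both cases $\Gamma$ is bounded, upper semicontinuous and constant on open rays from $0$. Also $\langle\xi,z\rangle=p(z)$ for $\xi\in\Gamma(z)$.

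The set $\Gamma(z)$ contains all cluster points of $\partial f(\bar x+rz)$ as $r\downarrow0$. In the d.c. case this follows from [13, Theorem 24.5], applied to the rescaled components. In the other case it follows from the facts above.

Finally, $\Gamma(z)=\{\nabla p(z)\}$ on a dense set $G$. In the d.c. case, take the points where $p_1$ and $p_2$ are both differentiable. In the other case, take the points where distinct linear forms $\langle\nabla w_i(\bar x),\cdot\rangle$ have distinct values.

Suppose that $p$ is neither convex nor concave, and choose $a,b\in G$ satisfying (8). For $\tau>0$, put $d=b-\tau a$ and $z_t=\tau a+td$. For $\xi\in\Gamma(z_t)$, consider

$$D=p(b)-p(\tau a)-\langle\xi,d\rangle .$$

If $t=0$, then $D=\beta_1$. If $t>0$, then $z_t=t(b+\sigma a)$ with $\sigma=\tau(1-t)/t$. As $\tau\downarrow0$ with $t$ fixed, $\xi$ tends to $\nabla p(b)$, and so

$$\langle\xi,d\rangle=p(b+\sigma a)-(\sigma+\tau)\langle\xi,a\rangle=p(b)-\tau\langle\nabla p(b),a\rangle+o(\tau).$$

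Hence $D=\tau\beta_2+o(\tau)$, uniformly in $\xi$.

Since $T$ is finite, we can fix $\tau$ so that $D$ has a positive lower bound over all $t\in T$ and $\xi\in\Gamma(z_t)$. The segments from $\bar x+r\tau a$ to $\bar x+rb$, with $r\downarrow0$, now show that $\kappa_T(\bar x)>0$. △

**Theorem 3** *Assume that $f$ is piecewise smooth near $\bar x$. Then $\kappa_{\{0,1\}}(\bar x)=0$ if and only if $\kappa_{\{1\}}(\bar x)=0$ or $\kappa_{\{0\}}(\bar x)=0$, that is, if and only if $f$ or $-f$ is approximately convex at $\bar x$.*

**Proof:** Sufficiency is clear. Let $\kappa_{\{0,1\}}(\bar x)=0$. This condition is invariant under $f\mapsto-f$, so by Theorem 2 we may assume that $p=f'(\bar x;\cdot)$ is convex.

We claim that for each $\gamma>0$ there is a ball about $\bar x$ with the following property. Every restriction $\varphi$ of $f$ to a segment of this ball, with unit speed, satisfies $\varphi'(t)\le\varphi'(u)+\gamma$ whenever $t<u$ and both derivatives exist.

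Suppose the claim fails. Then there are $x_k\to\bar x$, unit vectors $g_k\to g$ and $h_k\downarrow0$ such that $\varphi_k(t)=f(x_k+tg_k)$ satisfies $\varphi_k'(0)>\varphi_k'(h_k)+\gamma$. Passing to a subsequence, assume that both slopes converge. Choose $c$ strictly between their limits and different from all the numbers $\langle\nabla w_i(\bar x),g\rangle$. Put $\psi_k(t)=\varphi_k(t)-ct$.

Wherever $\varphi_k'$ exists, it is the derivative of one of the pieces along the line. Hence there are $\mu,r>0$ such that, for large $k$,

$$|\psi_k'|\ge\mu\quad\text{wherever }\psi_k'\text{ exists in }[-r,r].$$

By decreasing $r$, we may also assume that $\alpha_{\{0,1\}}<\mu$ on all the corresponding subsegments, in both directions. The derivative $\varphi_k'(t)$ lies in the interval $\langle\partial f(x_k+tg_k),g_k\rangle$. So the chord of $\psi_k$ between two points of negative derivative has negative slope. The same holds with positive signs.

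It follows that $\psi_k'$ cannot have signs $-,+,-$ at points $t_1<t_2<t_3$ of $[-r,r]$. Otherwise, let $a$ minimize $\psi_k$ on $[t_1,t_2]$ and let $b$ maximize it on $[t_2,t_3]$. Then $t_1<a<b<t_3$ and $\psi_k(a)<\psi_k(b)$. There are points of negative derivative arbitrarily close to $a$ on its left and to $b$ on its right. They give a chord of positive slope, a contradiction. The pattern $+,-,+$ is excluded in the same way.

For large $k$ we have $\psi_k'(0)>0>\psi_k'(h_k)$. Therefore $\psi_k'\ge\mu$ almost everywhere on $[-r,0]$, and $\psi_k'\le-\mu$ almost everywhere on $[h_k,r]$. Integrating and letting $k\to\infty$, we obtain

$$f(\bar x+tg)+f(\bar x-tg)-2f(\bar x)\le-2\mu t\qquad(0<t\le r).$$

Thus $p(g)+p(-g)<0$, contrary to convexity. The claim is proved.

If $x,y$ lie in the ball and $f$ is differentiable at $y$, integration of the claim gives

$$f(y)-f(x)\le\langle\nabla f(y),y-x\rangle+\gamma\|y-x\|.$$

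By taking limits and convex combinations, this extends to every $y$ in the open ball and every element of $\partial f(y)$. Hence $\kappa_{\{1\}}(\bar x)=0$. △

**Remark 1** Theorem 3 is unchanged if the minimum in Definition 1 is replaced by a maximum, so that the most favourable subgradients are allowed. Indeed, the extreme points of $\partial f(x)$ are limits of gradients at points near which $f$ is $C^1$, and the two endpoints can be perturbed independently. Thus the choice of subgradient at $x$ made in [6] does not enlarge the class.

**Remark 2** Theorem 3 does not extend to all Lipschitz functions. Let

$$f(t)=\int_0^t\sin\ln\ln(e+1/|u|)\,du.$$

The slope of a short chord near $0$ differs by $o(1)$ from the derivative at its endpoint of larger modulus. The derivative at the other endpoint can be any number in $[-1,1]$. So $\kappa_{\{0,1\}}(0)=0$, while $\kappa_{\{0\}}(0)$ and $\kappa_{\{1\}}(0)$ are positive.

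## 5 The number of nodes for piecewise affine functions

Let $f$ be piecewise affine, that is, piecewise smooth with affine pieces. Near $\bar x$ we have $f(x)=f(\bar x)+p(x-\bar x)$, where $p=f'(\bar x;\cdot)$ is a continuous selection of distinct linear forms $\ell_i$. By homogeneity, $\kappa_T(\bar x)$ is the supremum of the defect of $p$ over all segments.

Let $K=\max_i\|\ell_i\|$, and let $N$ be the number of hyperplanes $\{\ell_i=\ell_j\}$. A line crosses these hyperplanes transversally at no more than $N$ points, which we call its *break points*. Between consecutive break points $p$ is affine, and every subgradient gives its slope along the line.

For a continuous selection $q$ of the forms $\ell_i$, write $q_z=q'(z;\cdot)$. Then $q(z+w)=q(z)+q_z(w)$ for small $w$, and $q=q_z$ on an open cone containing $z$. It follows that the family $\mathcal P=\{p_z:z\in\mathbb{R}^n\}$ contains $p=p_0$ and is closed under $q\mapsto q_u$, since $(p_z)_u=p_{z+\tau u}$ for small $\tau>0$.

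The *lineality space* of $q$ is

$$L(q)=\{u:\ q(x+tu)=q(x)+tq(u)\text{ for all }x\in\mathbb{R}^n,\ t\in\mathbb{R}\}.$$

It satisfies $L(q_z)\supset L(q)+\mathbb{R}z$.

**Definition 2** *The function $p$ has a step if, for some $q\in\mathcal P$ and $a,g\in\mathbb{R}^n$, the asymptotes of $t\mapsto q(a+tg)$ at $+\infty$ and $-\infty$ are parallel and distinct.*

These asymptotes are $tq(g)+q_g(a)$ and $-tq(-g)+q_{-g}(a)$. So $p$ has no step exactly when

$$q\in\mathcal P,\quad q(g)+q(-g)=0\quad\Longrightarrow\quad q_g=q_{-g}. \tag{9}$$

**Proposition 5** *Assume that $p$ has no step. Then there is $R>1$ with the following property. If $\varphi(t)=p(a+tg)$ is affine on $[-R,-1]$ and on $[1,R]$, with slopes $\mu_-$ and $\mu_+$, then*

$$\varphi(R)-\varphi(-R)\le2R\max\{\mu_-,\mu_+\}.$$

**Proof:** Write the two affine pieces as $c_\pm+\mu_\pm t$. It suffices to prove that $|c_+-c_-|\le R|\mu_+-\mu_-|$.

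Call $q\in\mathcal P$ *bad* if there are $R_k\to\infty$ and vectors $a_k,g_k$ such that $q(a_k+tg_k)=c_\pm^k+\mu_\pm^kt$ for $1\le\pm t\le R_k$, and

$$|c_+^k-c_-^k|>R_k|\mu_+^k-\mu_-^k|. \tag{10}$$

We show that no member of $\mathcal P$ is bad. Otherwise, take a bad $q$ whose lineality space has the largest dimension.

Projecting $a_k$ and $g_k$ onto $L(q)^\perp$ changes the restriction by an affine function and preserves (10). The projected $g_k$ is nonzero, so by homogeneity we may assume $\|g_k\|=1$. Passing to a subsequence, we have two cases.

*Case 1: $\|a_k\|\to\infty$ and $a_k/\|a_k\|\to z$.* For large $k$ and $|t|\le\min\{R_k,\|a_k\|^{1/2}\}$, the point $a_k+tg_k$ lies in the cone where $q=q_z$. So $q_z$ is bad. Its lineality space is larger, since $z$ is a unit vector in $L(q)^\perp$. This is a contradiction.

*Case 2: $(a_k)$ is bounded and $g_k\to g$.* The Lipschitz bound gives $|c_+^k-c_-^k|\le4K$, so (10) implies $\mu_+^k-\mu_-^k\to0$. By homogeneity, $\mu_+^k\to q(g)$ and $\mu_-^k\to-q(-g)$. Hence (9) gives $q_g=q_{-g}$.

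There is $\rho\ge1$ such that, for large $k$ and $\pm t\ge\rho$, the point $a_k+tg_k$ lies in the cone where $q=q_{\pm g}=q_g$. The data $a_k$, $\rho g_k$ and $R_k/\rho$ show that $q_g$ is bad. Its lineality space is larger, which is again a contradiction. △

**Theorem 4** *Let $f$ be piecewise affine, $p=f'(\bar x;\cdot)$, and $\kappa^m=\inf\{\kappa_T(\bar x):|T|\le m\}$. Exactly one of the following cases holds. The positive constants $C_i$ depend on $p$, and the bounds hold for all $m\ge1$.*

1. *$p$ is convex or concave, and $\kappa^m=0$.*
2. *$p$ is neither convex nor concave and has no step, and $C_1e^{-C_2m}\le\kappa^m\le C_3e^{-C_4m}$.*
3. *$p$ has a step, and $C_1/m\le\kappa^m\le C_3/m$.*

**Proof:** A convex or concave function of one variable with parallel asymptotes is affine. So a convex or concave $p$ has no step, and the three cases are exclusive. Case 1 follows from Section 2.1. Since $p$ is d.c., the upper bound in case 3 follows from (2).

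*Lower bound in case 3.* Take $q=p_z$, $a$ and $g$ as in Definition 2. Reversing $g$ if necessary, we may assume that

$$q(a+tg)=\mu t+c_\pm\quad\text{for }\pm t\ge\rho,\qquad c_+>c_-,$$

and that all break points lie in $(-\rho,\rho)$.

A node set with $|T|\le m$ misses an open subinterval of $[0,1]$ of length $1/(m+1)$. Choose a segment of the line with parameter length $2\rho(m+1)$, placed so that this subinterval corresponds to $(-\rho,\rho)$. All sampled slopes equal $\mu$, so the defect of $q$ on this segment is

$$\frac{c_+-c_-}{2\rho(m+1)\|g\|}.$$

A small copy of the segment, translated by $z$, gives the same defect for $p$.

*Lower bound in case 2.* Choose $a,b$ satisfying (8) and lying off all the hyperplanes. There is $M\ge2$ such that, for $0\le\sigma\le1/M$, the points $a+\sigma b$ and $b+\sigma a$ lie in the same open cells as $a$ and $b$, respectively.

The $m+1$ intervals $(\tau/M,\tau M)$, with $\tau=1,M^{-2},\dots,M^{-2m}$, are disjoint. One of them contains none of the numbers $t/(1-t)\in[0,\infty]$, $t\in T$. For this $\tau$, every node on the segment from $\tau a$ to $b$ has gradient $\nabla p(a)$ or $\nabla p(b)$. Accordingly,

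$$p(b)-p(\tau a)-\langle\xi_t,b-\tau a\rangle\in\{\beta_1,\tau\beta_2\}.$$

Hence $\kappa_T(\bar x)\ge M^{-2m}\min\{\beta_1,\beta_2\}/(\|a\|+\|b\|)$.

*Upper bound in case 2.* Take $R$ from Proposition 5, and put

$$\Lambda=e^2(N+1)R,\qquad\omega=\Lambda^{-(N+2)},\qquad k=\lfloor(m-1)/2\rfloor,\qquad U=k\omega .$$

On $(0,1)$ we use the coordinate $u=\ln(t/(1-t))$. Let $T$ consist of the points with $u=j\omega$, $|j|\le k$.

Fix a segment, let $\varphi(t)=p(x+thg)/h$, and let $S$ be the largest sampled slope. We must bound $\int_0^1(\varphi'-S)\,dt$. The integrand is at most $2K$.

The break points divide the range $|u|\le U$ into at most $N+1$ *gaps*. Among the $N+2$ intervals $(\lambda,\Lambda\lambda]$ with $\lambda=\omega,\omega\Lambda,\dots,\omega\Lambda^{N+1}$, one contains no $u$-length of a gap. Fix this $\lambda$, and note that $\Lambda\lambda\le1$.

Each gap is now *short*, of $u$-length at most $\lambda$, or *long*, of $u$-length greater than $\Lambda\lambda$. A long gap has a node in its interior, so $\varphi'\le S$ on it. A maximal run of short gaps has $u$-length at most $(N+1)\lambda\le1$.

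Consider such a run lying between two long gaps, and write it as $[t_0-d,t_0+d]$ in the variable $t$. Attach on each side a part of the adjacent long gap of $u$-length $\Lambda\lambda/2$. The resulting interval has $u$-length at most 2.

The logarithm of $dt/du=t(1-t)$ is 1-Lipschitz in $u$, so $dt/du$ varies by a factor of at most $e^2$ on this interval. Each attached part therefore has $t$-length at least

$$e^{-2}\,\frac{\Lambda\lambda/2}{(N+1)\lambda}\,2d=Rd .$$

Both adjacent slopes are at most $S$. Proposition 5, after rescaling, gives

$$\int_{t_0-Rd}^{t_0+Rd}(\varphi'-S)\,dt\le0.$$

For different runs these intervals have disjoint interiors.

Outside these intervals, $\varphi'\le S$ almost everywhere, except on the two tails $|u|>U$ and on runs touching them. The exceptional set lies in $\{|u|\ge U-1\}$, which has $t$-measure at most $2e^{1-U}$. Thus $\kappa_T(\bar x)\le4Ke^{1-k\omega}$, as required. △

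**Remark 3** All three cases occur at the origin of $\mathbb{R}^2$.

| Function | $\kappa^m$ | Nodes attaining the order |
|---|---|---|
| $\lvert x_1\rvert+\lvert x_2\rvert$ | $0$ | one endpoint |
| $\min\{\lvert x_1\rvert+2\lvert x_2\rvert,\ 2\lvert x_1\rvert+\lvert x_2\rvert\}$ | $e^{-\Theta(m)}$ | geometrically graded towards both ends |
| $\lvert x_1\rvert-\lvert x_2\rvert$ | $\Theta(1/m)$ | equally spaced |

The second function is neither convex nor concave. It satisfies (9), because $p(g)+p(-g)>0$ for $g\ne0$ and $p_z$ is convex or concave for $z\ne0$. The third has the step $t\mapsto|t+1|-|t|$.

## 6 Conclusions

We have determined when subgradients at the two ends of a segment supply a quasisecant. On $\mathbb{R}^n$ this happens exactly for convex, concave and quadratic functions, and the characterization is stable with a constant independent of the dimension. Locally, for piecewise smooth functions, the two ends work only where one of them already does.

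Further prescribed points cannot remove the local defect of a d.c. or piecewise smooth function whose directional derivative is neither convex nor concave. For piecewise affine functions of this kind, defect $\delta$ requires of order $\log(1/\delta)$ points if there is no step, and of order $1/\delta$ points if there is one.

The lower bounds concern points fixed in advance on the segment and do not cover adaptive searches. We do not know the best constant in Theorem 1, or which orders of $\kappa^m$ can occur for general d.c. functions.
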